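# Mixing Balls in the Close-Packing Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the uniform distribution on any polytope has covariance at most that of a Gaussian network with one spring per facet, the stiffness of a spring being the mean force on its facet divided by the mean gap. We apply this to $n$ hard balls on a $d$-dimensional torus, in the limit of close packing, arranged on the triangular lattice, the face-centered cubic lattice or any other irreducible root lattice. Up to constants, the displacements have the covariance of a harmonic crystal. The chain that moves one random ball to a uniform point of its cage mixes from a warm start in $\Theta(n^{1+2/d})$ steps.

## 1 Introduction

The oldest way to sample the hard-core gas is to move one ball at a time within the space its neighbors leave free. Little has been proved about such local chains. Rapid mixing is known at low density for chains with nonlocal moves [12, 13], and the analysis of local moves in [9] requires a density that vanishes as the number of balls grows.

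One dimension is the exception. Randall and Winkler showed that $n$ dots on an interval mix in $\Theta(n^3\log n)$ steps [23], and that $n$ dots on a circle mix in between $cn^3$ and $c'n^3\log n$ steps [22]. Caputo, Labbé and Lacoin proved cutoff on the interval [6]. These results hold at every density. They are possible because the state space is a simplex, on which quadratic parameters can be computed exactly.

In higher dimensions a polytope reappears at the highest densities. Shrink the balls of a jammed packing by a factor $1-\varepsilon$ and measure displacements in units of $\varepsilon$. As $\varepsilon\to0$, each contact becomes a linear inequality [25]. General results on convex bodies [15, 19] now give polynomial mixing, but not its order. For that we need the covariance matrix of the polytope. The usual tool, the Brascamp–Lieb inequality [3], says nothing here, since the potential has no curvature away from the walls.

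Brito and Wyart [5] proposed replacing each contact by a spring. Their derivation is exact for *isostatic* packings, whose polytope is a simplex. For other packings it is an approximation, and a crystal is far from isostatic.

Here we prove that a spring network bounds the fluctuations of every polytope. Let $K\subset\mathbb R^D$ be cut out by inequalities $u_j(x)=b_j+a_j\cdot x\ge0$. Under the uniform distribution, let $s_j$ be the mean of the gap $u_j$ and let $y_j$ be its density at zero, which is the mean force on wall $j$. We show that the covariance matrix satisfies
$$\Sigma\ \preceq\ \frac{D}{D+2}\Big(\sum_j\frac{y_j}{s_j}\,a_ja_j^T\Big)^{-1},$$
with equality for every simplex. This reverses an inequality of Lutwak, Yang and Zhang [16], who bound $\Sigma$ from below by $1/(D+2)$ times the same inverse.

We then take $n$ balls on an irreducible root lattice in a $d$-dimensional torus, in the limit $\varepsilon\to0$, and determine their covariance matrix up to constants. The mean square displacement has order $\log n$ when $d=2$. It is bounded when $d\ge3$, so there the crystal has long-range positional order. From a start whose density is bounded by a constant times the stationary density, the mixing time of the local chain satisfies
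$$c\,n^{1+2/d}\ \le\ t_{\rm mix}\ \le\ c'\,n^{1+2/d}.$$
The case $d=1$ is the chain of [22]. We do not treat worst-case starts, or a fixed $\varepsilon>0$ as $n\to\infty$.

The polytope inequality uses the moment map [8, 10, 14]. Its engine, Lemma 1, is an estimate that we recall from the recent proof of the logarithmic Brunn–Minkowski inequality [20], where it is applied to even functions on symmetric bodies. We prove it in full. The new step is to drop the symmetry and apply the estimate to translations of the body. The upper bound on the mixing time also uses the recently proved Kannan–Lovász–Simonovits (KLS) conjecture [1]. Theorems 1, 2 and 4 do not depend on it.

## 2 $m$ Walls Around a Polytope

Let $K=\{x\in\mathbb R^D: u_j(x)\ge0,\ 1\le j\le m\}$ be bounded with nonempty interior, where $u_j(x)=b_j+a_j\cdot x$ and the $m$ half-spaces are distinct. For $x$ uniform in $K$, with covariance matrix $\Sigma$, put
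$$s_j=\mathbf Eu_j,\qquad y_j=\frac{\mathrm{vol}_{D-1}(K\cap\{u_j=0\})}{|a_j|\,\mathrm{vol}_D(K)},\qquad H=\sum_j\frac{y_j}{s_j}\,a_ja_j^T .$$
The divergence theorem gives $\sum_jy_ja_j=0$ and $\sum_jy_js_j=D$.

**Theorem 1.** *Every such polytope satisfies $H\preceq\frac{D}{D+2}\Sigma^{-1}$. Equality holds if $K$ is a simplex.*

*Proof.* We begin with a smooth distribution and harden its walls at the end. Let $\mu=e^{-V}dx$ be a probability measure of mean zero on $\mathbb R^N$, where $V$ is smooth and $\nabla^2V\succeq\eta I$ for some $\eta>0$. Expectations refer to $\mu$ for now.

We use the following known fact: there is a smooth $\chi:\mathbb R^N\to\mathbb R$ with $g:=\nabla^2\chi\succeq\eta I$ and
$$V=x\cdot\nabla\chi-\chi-\log\det g. \tag{1}$$
Here $\chi$ is the Legendre transform of the convex function $\psi$ whose gradient carries $e^{-\psi}$ to $\mu$. The existence of $\psi$ is proved in [8], and the bound $\nabla^2\psi\preceq I/\eta$ is [10, Corollary 2.4]. Caffarelli's regularity theory [7] then shows that $\nabla\psi$ is a smooth diffeomorphism, and (1) is the change of variables formula.

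Put $\tau=g^{-1}$, which is bounded, and $G_i=\partial_ig$. The adjoint of $\partial_i$ in $L^2(\mu)$ is $\partial_i^*=-\partial_i+V_i$, and
$$\partial_i\partial_l^*=\partial_l^*\partial_i+V_{il}. \tag{2}$$
Repeated indices $i,k,l$ are summed. Differentiating (1) gives
$$\partial_i^*\tau_{ik}=x_k . \tag{3}$$
Hence the symmetric operator $A\varphi=\partial_i^*(\tau_{ik}\partial_k\varphi)$ equals $x\cdot\nabla\varphi-\mathrm{tr}(\tau\nabla^2\varphi)$. Differentiating (1) a second time gives
$$V_{kl}=g_{kl}+Ag_{kl}+\mathrm{tr}(\tau G_k\tau G_l). \tag{4}$$

For a smooth, compactly supported $\varphi$, define
$$B=\nabla^2\varphi,\qquad S=\tau B\tau,\qquad W_k=\partial_l^*S_{kl},\qquad f=\partial_k^*W_k .$$
Integrating by parts, we have for every smooth $w$
$$\mathbf E[fw]=\mathbf E[W\cdot\nabla w]=\mathbf E\,\mathrm{tr}(S\,\nabla^2w). \tag{5}$$

**Lemma 1.** *We have $f=A(A-1)\varphi$ and*
$$\mathbf Ef^2\ \ge\ \mathbf E[W^T\nabla^2V\,W]+J,\qquad\text{where } J=\mathbf E\,\mathrm{tr}(\nabla^2V\,SgS).$$

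*Proof.* All our expressions are covariant under linear changes of coordinates. We may therefore evaluate each one at a given point in coordinates for which $\tau=I$ at that point. There $\partial_i\tau=-G_i$. Put
$$T_i=\partial_iB,\qquad Y_i=\tfrac12(G_iB+BG_i),\qquad \langle T,Y\rangle=\mathrm{tr}(T_iY_i).$$
The arrays $(G_i)_{kl}$ and $(T_i)_{kl}$ are symmetric in all three indices.

By (3), $W_k=(Bx)_k-\mathrm{tr}\,T_k+\mathrm{tr}(G_kB)$. This is also $\partial_kh$ for $h=(A-1)\varphi$. Thus $W=\tau\nabla h$ and $f=Ah$.

Write $W'$ for the Jacobian matrix of $W$, and let $Z=\tau B$. By (2),
$$\mathbf Ef^2=\mathbf E[W^T\nabla^2V\,W]+\mathbf E\,\mathrm{tr}(W'^2).$$
In our coordinates $\partial_iW_k=h_{ik}-(G_i)_{kl}h_l$ is symmetric, and so is $Z$. Therefore $\mathrm{tr}((W'-Z)^2)\ge0$, that is,
$$\mathrm{tr}(W'^2)\ge2\,\mathrm{tr}(W'Z)-\mathrm{tr}(Z^2). \tag{6}$$

We compute the means of the two terms on the right. First, $\partial_iS=T_i-2Y_i$ and $\partial_lZ_{ik}=(T_i-G_iB)_{lk}$. So (2) gives
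$$\mathbf E\,\mathrm{tr}(W'Z)=J+\mathbf E[\partial_iS_{kl}\,\partial_lZ_{ik}]=J+\mathbf E\langle T-2Y,\,T-Y\rangle. \tag{7}$$
Second, substitute (4) into $J$ and integrate the term containing $A$ by parts:
$$J=\mathbf E\big[\mathrm{tr}(Z^2)+\mathrm{tr}\big(G_i\,\partial_i(SgS)\big)+\mathrm{tr}(G_iB^2G_i)\big].$$
Since $SgS=\tau B\tau B\tau$, we have
$$\partial_i(SgS)=T_iB+BT_i-G_iB^2-BG_iB-B^2G_i .$$
Also $2\langle Y,Y\rangle=\mathrm{tr}(G_iB^2G_i)+\mathrm{tr}(G_iBG_iB)$. Hence
$$\mathbf E\,\mathrm{tr}(Z^2)=J-2\,\mathbf E\langle Y,\,T-Y\rangle. \tag{8}$$
Together, (6)–(8) give $\mathbf E\,\mathrm{tr}(W'^2)\ge J+2\,\mathbf E\langle T-Y,T-Y\rangle\ge J$. ∎

**Lemma 2.** *The functions $f$ are dense in the orthogonal complement of the affine functions in $L^2(\mu)$.*

*Proof.* They lie in that complement by (5). Suppose $w\in L^2(\mu)$ is orthogonal to all of them. Then $A(A-1)w=0$ as a distribution, so $w$ is smooth by ellipticity. We must show that $w$ is affine.

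For $R\ge1$ let $\zeta(x)=\zeta_0(x/R)$, where $\zeta_0$ is smooth, compactly supported, $[0,1]$-valued and equal to 1 near the origin. Since $\tau$ is bounded, $|(A-1)\zeta^4|\le C\zeta^2$ with $C$ independent of $R$. Put
$$\alpha^2=\mathbf E[\zeta^4(Aw)^2],\qquad \beta^2=\mathbf E[\zeta^2\,\nabla w^T\tau\nabla w].$$
Expanding $\mathbf E[Aw\cdot(A-1)(\zeta^4w)]=0$ gives $\alpha^2\le C\alpha(\beta+\|w\|_2)$. Integrating $\mathbf E[\zeta^2wAw]$ by parts gives $\beta^2\le\|w\|_2(\alpha+C\beta)$. It follows that $\beta\le C\|w\|_2$.

Now use (5) with $\varphi=\zeta^4w$. Its left side is zero. Expanding $\nabla^2(\zeta^4w)$ on the right and applying Cauchy–Schwarz, we obtain
$$\Big(\mathbf E\big[\zeta^4\,\mathrm{tr}\big((\tau\nabla^2w)^2\big)\big]\Big)^{1/2}\le C(\beta+\|w\|_2)/R .$$
Letting $R\to\infty$ shows that $\nabla^2w=0$. ∎

We now introduce soft walls. Suppose $V$ is a strictly convex quadratic plus $\sum_jU_j$, where $U_j=e^{-qu_j}$, $q>0$, and $u_j$ is affine with gradient $a_j$. Let $\Sigma_\mu$ be the covariance matrix of $\mu$.

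**Lemma 3.** *For every vector $\theta$,*
$$\theta^T\Sigma_\mu^{-1}\theta\ \ge\ \sum_j\frac{(q\,\mathbf EU_j)^2}{\mathbf E\big[U_j\,(1+q\,\mathbf Eu_j-q\,u_j)\big]}\ (a_j\cdot\theta)^2 .$$

*Proof.* The statement is invariant under translation, so we may keep assuming that $\mu$ has mean zero. The function $F=\theta\cdot\nabla V$ satisfies
$$\mathbf EF=0,\qquad \mathbf E[Fx]=\theta,\qquad \mathbf EF^2=\mathbf E[\theta^T\nabla^2V\theta].$$
Its projection onto the affine functions has squared norm $\theta^T\Sigma_\mu^{-1}\theta$. By Lemma 2, this number equals $\inf_\varphi\mathbf E(F-f)^2$.

By (5), $\mathbf E[Ff]=\mathbf E[\theta^T\nabla^2V\,W]$. Lemma 1 and the bound $\nabla^2V\succeq q^2\sum_jU_ja_ja_j^T$ then give
$$\mathbf E(F-f)^2\ \ge\ \mathbf E\big[(\theta-W)^T\nabla^2V(\theta-W)\big]+J\ \ge\ q^2\sum_jI_j,$$
where
$$I_j=\mathbf E\Big[U_j\Big(\big(a_j\cdot(\theta-W)\big)^2+(Sa_j)^Tg\,(Sa_j)\Big)\Big].$$
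The second equality of (5), with $w=U_j$, says that $\mathbf E[U_j\,a_j\cdot W]=-q\,\mathbf E[U_j\,a_j^TSa_j]$. Hence
$$(a_j\cdot\theta)\,\mathbf EU_j=\mathbf E\big[U_j\big(a_j\cdot(\theta-W)-q\,a_j^TSa_j\big)\big],$$
and by Cauchy–Schwarz
$$(a_j\cdot\theta)^2(\mathbf EU_j)^2\le I_j\ \mathbf E\big[U_j(1+q^2a_j^T\tau a_j)\big].$$
Finally, (3) gives $q\,\mathbf E[U_j\,a_j^T\tau a_j]=\mathbf E[U_j(\mathbf Eu_j-u_j)]$. The integrations by parts that do not involve $\varphi$ are valid because $\tau$ is bounded and $U_j^ke^{-V}$ has Gaussian decay for each $k\ge0$. ∎

It remains to harden the walls. Translate $K$ so that its centroid is the origin; then $b_j=s_j$. On $\mathbb R^D\times\mathbb R$ put $\tilde u_j(\xi,t)=s_jt+a_j\cdot\xi$. The inequalities $\tilde u_j\ge0$ define the cone $\{(tx,t):x\in K,\ t\ge0\}$.

Give this cone the probability density proportional to $e^{-t}$. Then $x$ is uniform in $K$, and $t$ is an independent Gamma variable of shape $D+1$. So $\xi$ is uncorrelated with $t$ and has covariance $(D+1)(D+2)\Sigma$. The gap $\tilde u_j$ has mean $(D+1)s_j$, and its density at zero is $y_j\,\mathbf E[1/t]=y_j/D$.

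Apply Lemma 3 to the vector $(\theta,0)$ and the potential
$$V=t+\frac{|\xi|^2+t^2}{q}+\sum_je^{-q\tilde u_j}+\text{const},$$
and let $q\to\infty$. To take the limit, let $\gamma_1,\dots,\gamma_m$ be independent standard Gumbel variables. Then $e^{-U_j}=\Pr(\gamma_j/q\le\tilde u_j)$, and $qU_je^{-U_j}$ is the density of $\gamma_j/q$ at $\tilde u_j$. Integrals against $\mu$ are thus averages of integrals over the polyhedra $\{\tilde u_k\ge\gamma_k/q\text{ for all }k\}$. An extra factor $qU_j$ turns them into integrals over the $j$th facets.

Each of these polyhedra lies in the cone shifted by $O(\max_k|\gamma_k|/q)$ along the $t$ axis. The $\gamma_k$ have exponential tails and the bounding hyperplanes are distinct, so dominated convergence applies. It shows that the first two moments of $\mu$ converge to those of the cone, and that
$$q\,\mathbf EU_j\to y_j/D,\qquad q\,\mathbf E[\tilde u_jU_j]\to0 .$$
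Discarding the terms with $y_j=0$, we obtain
$$\frac{\theta^T\Sigma^{-1}\theta}{(D+1)(D+2)}\ \ge\ \sum_j\frac{y_j}{D(D+1)s_j}(a_j\cdot\theta)^2,$$
which is the required inequality.

For a simplex, the $D+1$ facets have $y_js_j=D/(D+1)$, and the numbers $u_j/((D+1)s_j)$ are barycentric coordinates. Their covariance gives $\theta^T\Sigma^{-1}\theta=\frac{D+2}{D+1}\sum_j(a_j\cdot\theta/s_j)^2$, so equality holds. ∎

The KLS theorem [1] states that every log-concave distribution with covariance $\Sigma$ satisfies
$$\mathrm{Var}\,w\le C\,\mathbf E[\nabla w^T\,\Sigma\,\nabla w] \tag{9}$$
for smooth $w$, with $C$ universal. By Theorem 1, on a polytope we may replace $\Sigma$ by $H^{-1}$. In particular, reflected Brownian motion in the polytope of any jammed packing has spectral gap at least $c\,\lambda_{\min}(H)$. Up to a constant, it relaxes at least as fast as the softest mode of the springs.

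## 3 $n$ Balls on a Torus

Let $\Lambda\subset\mathbb R^d$ be an irreducible root lattice, that is, one of $A_d$, $D_d$ ($d\ge4$), $E_6$, $E_7$, $E_8$. The triangular lattice is $A_2$ and the face-centered cubic lattice is $A_3$. Scale $\Lambda$ so that its shortest vectors, the *roots*, have length 1, and let $z$ be their number. Positive constants $c,C$ may depend on $\Lambda$ but not on the size of the torus.

For $L\ge3$, the *sites* are the $n=L^d$ points of $\Lambda/L\Lambda$. The *contacts* are the $m=nz/2$ pairs $j=\{p,p+\alpha\}$ with $\alpha$ a root. Place a ball of diameter $1-\varepsilon$ at each point $p+\varepsilon x_p$. To first order in $\varepsilon$, the two balls of contact $j$ do not overlap when
$$u_j(x)=1+\alpha\cdot(x_{p+\alpha}-x_p)=:1+a_j\cdot x\ \ge\ 0 .$$

As in [22], we disregard the center of gravity. The state space is therefore
$$K=\Big\{x:\ \sum_px_p=0,\ \ u_j(x)\ge0\text{ for all }j\Big\},$$
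of dimension $D=d(n-1)$. Functions on $K$ are extended so as to be invariant under a common translation of all the balls. Vectors are taken modulo such translations, and quadratic forms are restricted to $\sum_p\theta_p=0$.

The *cage* of ball $p$ is the set of values of $x_p$ permitted when the other balls are fixed. A step of the chain "$n$ balls on a torus" chooses $p$ uniformly, moves $x_p$ to a uniform point of its cage, and recenters. Each move is a conditional resampling, so the chain is reversible for the uniform distribution on $K$. Expectations now refer to that distribution.

Let $\mathcal L(\theta)=\sum_{\{p,p'\}}|\theta_p-\theta_{p'}|^2$, summed over contacts. We also write $\mathcal L$ for the matrix of this form, the graph Laplacian. Its least eigenvalue has order $L^{-2}$.

**Theorem 2.** *The stationary state of "$n$ balls on a torus" has mean zero and covariance*
$$c\,\mathcal L^{-1}\preceq\Sigma\preceq C\,\mathcal L^{-1}.$$
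*In particular, $\mathbf E|x_p|^2$ has order $L$ for $d=1$, order $\log L$ for $d=2$, and order $1$ for $d\ge3$.*

*Proof.* The last sentence follows from the first by the standard estimates for the Green function of the torus. For the upper bound on $\Sigma$ we need a discrete Korn inequality.

**Lemma 4.** *For every $\theta$, $\ c\,\mathcal L(\theta)\le\sum_j(a_j\cdot\theta)^2\le\mathcal L(\theta)$.*

*Proof.* The right inequality is clear. For the left one, it suffices to treat a Fourier mode $\theta_p=e^{ik\cdot p}\,\hat\theta$. The functions $f_1(\alpha)=|1-e^{ik\cdot\alpha}|$ and $f_2(\alpha)=|\alpha\cdot\hat\theta|$ are even and subadditive. Since the roots span $\mathbb R^d$, it is enough to find one root at which each function is at least a quarter of its maximum over the roots.

Let $\alpha$ maximize $f_1$ and let $\beta$ maximize $f_2$. Recall that if two roots are neither parallel nor orthogonal, then their sum or their difference is a root.

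Suppose first that $\alpha\perp\beta$. By irreducibility they are joined by a chain of successively nonorthogonal roots. A shortest chain has one interior term $\gamma$, since two adjacent interior terms could be replaced by their sum or difference. Neither $\gamma$ nor the root $\alpha\pm\gamma$ is orthogonal to $\beta$, and one of them has $f_1\ge f_1(\alpha)/2$. Replace $\alpha$ by that root.

Now $\alpha$ and $\beta$ are not orthogonal. If they are parallel we are done. Otherwise one of the three roots $\alpha$, $\beta$, $\alpha\pm\beta$ has both $f_1\ge f_1(\alpha)/2$ and $f_2\ge f_2(\beta)/2$. ∎

Since $\sum_ju_j=m$, Lemma 4 shows that $K$ is bounded. Lattice translations and the Weyl group act transitively on the contacts. So $\mathbf Ex=0$, and every contact has $s_j=1$ and $y_j=D/m$. Theorem 1 gives
$$\Sigma\preceq\frac m{D+2}\Big(\sum_ja_ja_j^T\Big)^{-1}\preceq C\,\mathcal L^{-1}. \tag{10}$$

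For the lower bound we move clusters of nearly touching balls rigidly, an idea used by Richthammer [24] and by Miłoś and Peled [18]. We first show that such clusters are small.

**Lemma 5.** *If $k$ contacts form a tree, then the probability that all their gaps are at most $t$ is at most $(edt)^k$.*

*Proof.* Order the contacts so that each has an endpoint $p$ that belongs to no earlier one. For contact $j$, let $w$ be the vector that moves this $p$ at unit speed along the contact, and let $\ell(x)$ be the length of the interval $\{r:x+rw\in K\}$. Counting chords by their two endpoints gives
$$\mathbf E[1/\ell]=\tfrac12\sum_iy_i|a_i\cdot w|\le\frac{zD}{2m}\le d .$$
On each chord the earlier gaps are constant, while $u_j$ is uniform on an interval of length $\ell$. The differential entropy of $u_j$ given the earlier gaps is therefore at least $\mathbf E\log\ell\ge-\log d$. So the $k$ gaps have joint entropy $h\ge-k\log d$. Their joint density is log-concave, and a log-concave density on $\mathbb R^k$ with entropy $h$ is at most $e^{k-h}$ [2]. ∎

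Fix a small $\delta>0$ and a smooth $\rho:[0,\infty)\to[0,1]$ that equals 1 on $[0,\delta]$ and 0 on $[2\delta,\infty)$. Given $x$, declare each contact $j$ open, independently, with probability $\rho(u_j)$. For a connected set $S$ of sites, let $\Psi_S(x)$ be the probability that $S$ is a component of the open graph. These functions are smooth, and
$$\sum_{S\ni p}\Psi_S=1,\qquad |\nabla\Psi_S|\le C_\delta|S|. \tag{11}$$

Call $S$ a *clump* of $x$ if it is connected by contacts with gap at most $2\delta$, and every contact leaving it has gap at least $\delta$. Both $\Psi_S$ and $\nabla\Psi_S$ vanish unless $S$ is a clump. At most $(ez)^k$ trees with $k$ sites contain a given site, so with $\beta=2ez$ we have $\sum_{S\ni p}\beta^{-|S|}\le1$.

Given $\theta$, let $\theta_S$ be its average over $S$, and define a vector field on $K$ by
$$v_p(x)=\sum_{S\ni p}\Psi_S(x)\,\theta_S .$$
If $u_j\le\delta$, then $v$ takes the same value at the two ends of $j$. Thus $a_j\cdot v$ vanishes near wall $j$, and integration by parts has no boundary terms. Writing $v'$ for the Jacobian and $|v'|$ for its Hilbert–Schmidt norm, we get for every vector $\phi$
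$$\phi\cdot\mathbf Ev=-\mathbf E[(\phi\cdot x)\,\mathrm{div}\,v],\qquad \mathbf E(\mathrm{div}\,v)^2=\mathbf E\,\mathrm{tr}(v'^2)\le\mathbf E|v'|^2. \tag{12}$$

By (11), $\nabla v_p=\sum_{S\ni p}(\theta_S-\theta_p)\otimes\nabla\Psi_S$. Also $|\theta_S-\theta_p|^2\le|S|\,\mathcal L_S(\theta)$, where $\mathcal L_S$ counts only the contacts inside $S$. By Cauchy–Schwarz and Lemma 5, for $\delta$ small enough,
$$\mathbf E|v'|^2\le C\sum_S\beta^{|S|}|S|^4\Pr(S\text{ is a clump})\,\mathcal L_S(\theta)\le C\,\mathcal L(\theta).$$

Write $\mathbf Ev=\Pi\theta$. The matrix $\Pi$ is a symmetric convolution on the torus, so it commutes with $\mathcal L$. For $\delta$ small,
$$\theta\cdot\Pi\theta=\sum_S\mathbf E\Psi_S\,|S|\,|\theta_S|^2\ge\sum_p\mathbf E\Psi_{\{p\}}|\theta_p|^2\ge\tfrac12|\theta|^2 .$$
Choose $\theta=\Pi^{-1}\mathcal L^{-1}\phi$, so that $\mathcal L(\theta)\le4\,\phi^T\mathcal L^{-1}\phi$. Then (12) gives
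$$(\phi^T\mathcal L^{-1}\phi)^2\le C\,\mathrm{Var}(\phi\cdot x)\ \phi^T\mathcal L^{-1}\phi,$$
which is the lower bound. ∎

A distribution is *$M$-warm* if its density is at most $M$ times the stationary density. Let $t_{\rm mix}(M)$ be the least number of steps after which, from every $M$-warm start, the total variation distance to stationarity is less than $\frac14$.

**Theorem 3.** *For each $a\ge1$ there is a constant $C=C(\Lambda,a)$ such that "$n$ balls on a torus" satisfies*
$$t_{\rm mix}(M)\le C\,n^{1+2/d}\log M$$
*whenever $L\ge C$ and $2\le M\le n^a$.*

*Proof.* Let $\mathbf E_Sf$ be the average of $f$ over the *fiber* obtained by moving the balls of $S$ and fixing the rest. Put $\mathcal E(f)=\sum_p\mathbf E(f-\mathbf E_{\{p\}}f)^2$. We will show that for large $L$, every bounded $f$ of mean zero satisfies
$$\mathbf Ef^2\le CL^2\,\mathcal E(f)+n^{-2a-1}\|f\|_\infty^2. \tag{13}$$

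This suffices. Let $1+f_t$ be the relative density after $t$ steps, so that $\|f_t\|_\infty\le M$ and $\mathbf Ef_0^2\le M$. The transition operator is an average of $n$ orthogonal projections, and hence $\mathbf Ef_{t+1}^2\le\mathbf Ef_t^2-\mathcal E(f_t)/n$. By (13),
$$\mathbf Ef_t^2\le Me^{-t/(CnL^2)}+1/n,$$
and the total variation distance is at most $\frac12\|f_t\|_2$.

To prove (13) we write $f$ as a divergence, a device also used in [15]. We need a field that varies slowly both on $K$ and from site to site.

**Lemma 6.** *There is a vector field $v$ in the Sobolev space $H^1(K)$, tangent to the boundary, such that $\mathrm{div}\,v=f$ and*
$$\mathbf E|v|^2\le CL^2\,\mathbf Ef^2,\qquad \mathbf E\,\mathcal L(v)+\mathbf E|v'|^2\le CL\,\mathbf Ef^2 .$$

*Proof.* Use the Euclidean structure given by $\mathcal G=\mathcal L+L^{-1}I$. Since $\mathcal G\preceq CL\,\mathcal L$, inequalities (9) and (10) show that $K$ has Poincaré constant at most $CL$ in this structure.

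Let $v$ be the gradient of the solution of the Neumann problem $\Delta\varphi=f$, with gradient and Laplacian taken in this structure. The Poincaré inequality gives $\mathbf E[v^T\mathcal Gv]\le CL\,\mathbf Ef^2$, which bounds both $\mathbf E|v|^2$ and $\mathbf E\mathcal L(v)$.

On a bounded convex domain, the Neumann solution lies in $H^2$ and satisfies $\|\nabla^2\varphi\|_2\le\|\Delta\varphi\|_2$ [11, Chapter 3]. Thus $\mathbf E|\mathcal G^{1/2}v'\mathcal G^{-1/2}|^2\le\mathbf Ef^2$. Since $\mathcal G$ has condition number at most $CL$, the bound on $v'$ follows. ∎

Let $v^S$ agree with $v$ at the sites of $S$ and vanish at the others. Put $h_S=\mathrm{div}(\Psi_Sv^S)$. By (11), $f=\sum_Sh_S$.

Each field $\Psi_Sv^S$ is tangent to every wall $j$. Indeed, if $j$ lies inside $S$ this is the tangency of $v$; if $j$ leaves $S$ then $\Psi_S=0$ on the wall; and otherwise $a_j\cdot v^S=0$. The field also points along the fibers of $S$. Hence $\mathbf E_Sh_S=0$, and
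$$\mathbf Ef^2=\sum_S\mathbf E\big[(f-\mathbf E_Sf)\,h_S\big]. \tag{14}$$

Next we replace moves of a clump by moves of single balls. Let $U_S$ be the sum of the gaps at the contacts that meet $S$. It is constant on the fibers of $S$, because the roots come in opposite pairs.

**Lemma 7.** *There is an absolute constant $b\ge1$ with the following property. If $|S|<L$ and $S$ is a clump at some point of a fiber, then on that fiber*
$$\mathbf E_S(f-\mathbf E_Sf)^2\le\kappa_S\sum_{p\in S}\mathbf E_S(f-\mathbf E_{\{p\}}f)^2,\qquad \kappa_S=C_\delta\,|S|^b(1+U_S)^b .$$

*Proof.* Put $k=|S|$. Since $k<L$, the set $S$ does not wind around the torus, and we may regard it as a subset of $\Lambda$. Fix $p_0\in S$. Starting from a point where $S$ is a clump, add $(\delta/2k)(p-p_0)$ to $x_p$ for each $p\in S$. Gaps inside $S$ grow by $\delta/2k$, and gaps leaving $S$ remain at least $\delta/2$. So the fiber contains a ball of radius $\delta/3k$.

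Let $w$ be the difference of two points of the fiber. For $p\in S$ and a root $\alpha$, sum the changes in the gaps along $p,p+\alpha,p+2\alpha,\dots$ until the line leaves $S$. This gives $|\alpha\cdot w_p|\le U_S$. So the fiber has diameter at most $C\sqrt k\,U_S$.

In a convex body of dimension $N$ and diameter $R$ that contains a ball of radius $r$, the chain that resamples one random coordinate has spectral gap at least $1/\mathrm{poly}(N,R/r)$ [15, 19]. Apply this to the fiber. The lemma follows, since resampling a ball removes at least as much variance as resampling one of its coordinates. ∎

We collect the costs of the clumps at $p$ in the weight
$$\omega_p=\sum_{F\ni p}(2\beta)^{|F|}(1+U_F)^b\prod_{j\in F}\rho(u_j/2).$$
The sum is over trees $F$ of contacts, including the tree with the single site $p$; both $|F|$ and $U_F$ refer to the sites of $F$. Every clump has a spanning tree for which the product equals 1. Polynomial factors in $|S|$ are absorbed by $2^{|S|}$, so (11) gives
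$$\sum_S\beta^{|S|}\kappa_Sh_S^2\le C\sum_p\omega_p\big(|v_p|^2+|\nabla v_p|^2\big),\qquad \sum_S|h_S|\le C\sum_p\omega_p\big(|v_p|+|\nabla v_p|\big). \tag{15}$$

Individual weights can be large, but their local averages are bounded. Take a basis of $\Lambda$ consisting of roots. A *box* is any translate of the cube of side $r=\lceil L^{1/(d+1)}\rceil$ in this basis.

**Lemma 8.** *For each $q\ge4$ we can choose $\delta$ and $C_0$, independently of $L$, so that $\|\omega_p\|_q\le C_0$ and the event*
$$\mathcal B=\{\text{the average of }\omega\text{ over some box exceeds }2C_0\}$$
*has probability at most $Cn\,r^{-dq/2}$.*

*Proof.* Each gap is nonnegative and log-concave with mean 1, so its moments are bounded. Consider the term of $\omega_p$ belonging to a tree with $k$ sites. By Lemma 5 and Hölder's inequality, this term and its partial derivatives in the gaps have $L^q$ norm at most
$$C_{q,\delta}\,(2\beta)^kk^b\,(4ed\delta)^{(k-1)/2q}.$$
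The term depends on at most $zk$ gaps. For $\delta$ small, summing over trees shows that $\|\omega_p\|_q\le C_0$. It also shows that the matrix with entries $\|\partial\omega_p/\partial u_j\|_q$ has bounded row and column sums.

For a box $Q$, let $\Omega=\sum_{p\in Q}\omega_p$. It follows that
$$\big\|\,|\nabla_u\Omega|\,\big\|_q^2\le\sum_j\|\partial\Omega/\partial u_j\|_q^2\le C|Q| .$$
By (9) and (10), functions of the gaps satisfy $\mathrm{Var}\,w\le C\,\mathbf E|\nabla_uw|^2$. Applied to the signed $(q/2)$th power of $\Omega$ minus its median, this yields
$$\|\Omega-\mathbf E\Omega\|_q\le C_q\big\|\,|\nabla_u\Omega|\,\big\|_q\le C|Q|^{1/2}.$$
Markov's inequality and a union bound over the $n$ boxes finish the proof. ∎

We now split (14) according to whether $\mathcal B$ occurs.

Outside $\mathcal B$ we have $\omega_p\le2C_0r^d$ for all $p$. Every clump then has $O(\log L)$ sites, so Lemma 7 applies to it when $L$ is large. Any two sites of a box are joined inside it by a path of length at most $dr$. Averaging over boxes, we find that outside $\mathcal B$
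$$\sum_p\omega_p|v_p|^2\le2C_0\sum_Q\max_{p\in Q}|v_p|^2\le C\sum_Q\Big(r^{-d}\sum_{p\in Q}|v_p|^2+r\,\mathcal L_Q(v)\Big)\le C\big(|v|^2+r^{d+1}\mathcal L(v)\big).$$
Since $r^{d+1}\le CL$, (15) and Lemma 6 give
$$\mathbf E\Big[\mathbf 1_{\mathcal B^c}\sum_S\beta^{|S|}\kappa_Sh_S^2\Big]\le CL^2\,\mathbf Ef^2 .$$
On the other hand, Lemma 7 and the choice of $\beta$ give
$$\sum_{|S|<L}\beta^{-|S|}\,\mathbf E\big[\kappa_S^{-1}(f-\mathbf E_Sf)^2\,\mathbf 1_{S\text{ is a clump}}\big]\le\mathcal E(f).$$
By Cauchy–Schwarz, the part of (14) outside $\mathcal B$ is at most $CL\,\mathcal E(f)^{1/2}\|f\|_2$.

On $\mathcal B$ we use $|f-\mathbf E_Sf|\le2\|f\|_\infty$ and the second half of (15). By Hölder's inequality and Lemmas 6 and 8, this part is at most
$$C\sqrt n\,L\,\Pr(\mathcal B)^{1/4}\,\|f\|_\infty\|f\|_2 .$$
Since $r^d\ge n^{1/(d+1)}$, we can fix $q$, depending only on $a$ and $d$, so that this is at most $n^{-a-1}\|f\|_\infty\|f\|_2$ for large $L$. Adding the two parts, dividing by $\|f\|_2$ and squaring proves (13). ∎

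For the matching lower bound we follow the longest wave on the torus.

**Theorem 4.** *The chain "$n$ balls on a torus" satisfies $t_{\rm mix}(2)\ge c\,n^{1+2/d}$.*

*Proof.* Let $\theta$ be a unit eigenvector of $\mathcal L$ with least eigenvalue. By Theorem 2, $\sigma^2:=\mathrm{Var}(\theta\cdot x)\ge cL^2$. Put $f=\theta\cdot x/\sigma$. The cage of $p$ has diameter at most $CU_{\{p\}}$, whose second moment is bounded. Hence $\mathcal E(f)\le C/L^2$.

For the stationary chain $X$, the spectral theorem gives
$$\mathbf E\big(f(X_t)-f(X_0)\big)^2\le\frac{2t\,\mathcal E(f)}n\le\frac{Ct}{nL^2}.$$
Let $\nu$ be the median of $f$. A log-concave variable of variance 1 has density at most 1, so the event $\{f\ge\nu+\frac18\}$ has stationary probability at least $\frac38$.

Start the chain from the stationary distribution conditioned on $f\le\nu$, which is 2-warm. By Markov's inequality, the same event has probability at most $128\,Ct/(nL^2)$ at time $t$. For $t\le cnL^2$ this is less than $\frac18$, so the total variation distance exceeds $\frac14$. ∎

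We remark that Theorem 1 gives explicit bounds whenever symmetry determines the forces. For instance, let $x$ be a uniformly random real 1-Lipschitz function, modulo constants, on a connected edge-transitive graph with $n$ vertices and $m$ edges. Each of the $2m$ walls has $s_j=1$ and $y_j=(n-1)/2m$. Therefore
$$\mathrm{Var}(x_p-x_{p'})\le\frac m{n+1}\,R_{\rm eff}(p,p'),$$
where $R_{\rm eff}$ is effective resistance. On the torus $(\mathbb Z/L\mathbb Z)^d$ this is $O(\log L)$ for $d=2$ and bounded for every $d\ge3$. This is the "hammock" model, whose fluctuations were left open by Brascamp, Lieb and Lebowitz [4]. Boundedness was known in high dimensions [21], and the model lies outside the class of potentials treated in [17].
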